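# Shrinkage and Turnover: The Price of Deletions in Comparison-Based Quantile Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The KLL± sketch of Zhao, Maiyya, Wiener, Agrawal, and El Abbadi (PVLDB 2021) estimates ranks within $\epsilon n$ when at most a $1-1/\alpha$ fraction of the insertions are deleted. Its space grows as $\alpha^{1.5}/\epsilon$. We determine how far a comparison-based sketch can improve on this. Consider streams with at most $\alpha m$ insertions, peak size at most $\beta m$, and final size $n\ge m$. The parameters are known to the sketch, with $2\le\beta\le\alpha$ and $1/m\le\epsilon\le1/100$. For one rank query and constant failure probability, the optimal number of stored keys is
$$\Theta\left(\min\left\{\frac{\sqrt{\alpha\beta}}{\epsilon},\ \frac{\beta}{\epsilon^2},\ \beta m\right\}\right).$$
Thus the optimal exponent of $\alpha$ is $1$ when the dataset may shrink freely. For a large dataset of steady size it is $1/2$, until plain sampling takes over. We also prove a lower bound for every failure probability $\delta$. It is tight for deterministic sketches, for $\beta=\alpha$, and for $\ln(1/\delta)\le\alpha/\beta$. In every case it is within a factor $O(\log\log(\alpha/\epsilon))$ of optimal.

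## 1 INTRODUCTION

A quantile sketch summarizes an ordered dataset so that the rank of a key can be estimated in little memory. The GK [8] and KLL [13] sketches do this by storing some input keys and comparing them. Such *comparison-based* sketches work on any ordered domain, and the number of keys they store does not depend on the size of the domain.

Deletions are difficult for these sketches, because a sketch must choose what to keep before it learns what will survive [7, 14]. Zhao et al. [16] therefore adopted the *bounded deletion* model of Jayaram and Woodruff [12], in which $I$ insertions are accompanied by $D\le(1-1/\alpha)I$ deletions. Their KLL± sketch stores $O(\frac{\alpha^{1.5}}{\epsilon}\log^2\log\frac1{\epsilon\delta})$ keys. They also observed experimentally that its accuracy improves when insertions and deletions are interleaved, and they handled a fixed-size sliding window, where deletions continue indefinitely.

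These observations suggest that $\alpha$ combines two effects. One is *shrinkage*: the dataset was once $\beta$ times larger than it is now. The other is *turnover*: a dataset of that size was replaced $\alpha/\beta$ times. A table of open orders can have large turnover and almost no shrinkage. We show that the two effects have different prices, even when the order of deletions is arbitrary.

Let $S$ be the least number of keys with which a comparison-based sketch can answer one rank query with failure probability $\delta$. The parameters are as in the abstract, and the stream and query are fixed independently of the sketch's coins. Our contributions are the following.

(i) For constant $\delta$, we prove $S=\Theta(\min\{\sqrt{\alpha\beta}/\epsilon,\ \beta/\epsilon^2,\ \beta m\})$. The upper bound comes from a new *anchored sketch*.

(ii) In the model of KLL±, which is the case $\beta=\alpha$, we prove $S=\Theta(\frac\alpha\epsilon\log(2\min\{\ln\frac1\delta,\epsilon m\}))$ for every $\delta\le 1/3$. Two independent sketches, one for insertions and one for deletions, are therefore optimal in that model up to a constant factor.

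(iii) For deterministic sketches, we prove $S=\Theta(\min\{\beta m,\ \frac\alpha\epsilon\log(2+\frac{\epsilon\beta m}{\alpha})\})$. Randomness is thus essential for the square root in (i).

(iv) For $\ln\frac1\delta\le\alpha/\beta$, we prove $S=\Theta(\min\{\frac1\epsilon\sqrt{\alpha\beta\ln\frac1\delta},\ \frac\beta{\epsilon^2}\ln\frac1\delta,\ \beta m\})$. In particular, the $\log\log(1/\delta)$ dependence of KLL cannot be combined with the square-root dependence on turnover.

Section 2 defines the model and reviews earlier bounds. Section 3 proves one lower bound that covers all four cases. Section 4 gives the upper bounds, and Section 5 describes the one range of $\delta$ in which a gap remains.

## 2 BACKGROUND

Keys come from a dense total order. A stream inserts keys into a multiset and deletes keys that are present. The rank of $q$ is the number of elements of the final multiset that are at most $q$.

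Call a stream *$(\alpha,\beta,m)$-bounded* if it has at most $\alpha m$ insertions, its size never exceeds $\beta m$, and its final size $n$ is at least $m$. Such a stream satisfies $D\le(1-1/\alpha)I$. When $\beta=\alpha$, the condition on the peak size is vacuous.

Throughout, $m$ and $\beta m$ are integers, $2\le\beta\le\alpha$, $1/m\le\epsilon\le1/100$, and $0\le\delta\le1/3$. Logarithms are binary unless written $\ln$, and all hidden constants are absolute. We abbreviate
$$P=\beta m,\quad R=\frac\alpha\beta,\quad \Delta=\epsilon m,\quad K=\frac P\Delta=\frac\beta\epsilon,\quad L=\ln\frac1\delta,\quad \Lambda=\min\{L,\Delta\}.$$
Here $L=\infty$ if $\delta=0$. Note that $R,\Lambda\ge1$ and $K\ge200$. Our bounds are expressed through
$$\Phi=\begin{cases}K\cdot\min\{\sqrt{R\Lambda},\ \Lambda/\epsilon,\ \Delta\}&\text{if }\Lambda\le R,\\[2pt] KR\cdot\log(2\Lambda/R)&\text{if }\Lambda\ge R.\end{cases}\tag{1}$$
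The two expressions agree at $\Lambda=R$.

### 2.1 Comparison-Based Sketches

A deterministic comparison-based sketch holds some keys and an auxiliary state. On an update, it learns the type of the update and how its key compares with each stored key. From this information and its state, it computes a new state and decides which of these keys to retain. It answers a query $q$ from its state and the comparisons of $q$ with the stored keys. A randomized sketch is a distribution over deterministic ones.

The *space* of a sketch is the largest number of keys that it ever retains between updates. Let $S$ be the least space of a sketch that, for each fixed $(\alpha,\beta,m)$-bounded stream and each fixed $q$, errs by more than $\epsilon n$ with probability at most $\delta$. The sketch may depend on $\epsilon,\delta,\alpha,\beta,m$.

Our lower bound allows unlimited auxiliary state. It also allows the sketch to retain deleted keys and to acquire keys from deletions. Our upper bounds use only $O(1)$ auxiliary integers, of $O(\log(\alpha m))$ bits each, per unit of space.

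### 2.2 Earlier Bounds: Insertion-only Model

We use two published results. On at most $M$ insertions, the deterministic GK summary estimates every rank within $\eta M$ using $O(\eta^{-1}\log(2+\eta M))$ keys [8]. KLL estimates one rank within $\eta M$, with probability $1-\delta$, using $O(\eta^{-1}\log(2L))$ keys [13, Theorem 5].

Hung and Ting [11] proved a deterministic lower bound of $\Omega(\eta^{-1}\log\eta^{-1})$, and Cormode and Veselý [3] showed that GK is optimal among deterministic comparison-based summaries. The randomized lower bounds in [3, 13] fix one choice of coins for all input orders, so their proofs require a very small $\delta$.

### 2.3 Earlier Bounds: Models with Deletions

One can summarize insertions and deletions separately and subtract the estimates. This baseline appears in [7, 16]. Two KLL sketches with $\eta=\epsilon/(2\alpha)$ and failure probability $\delta/2$ immediately give
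$$S=O(KR\log(2L)).\tag{2}$$
So the exponent $1.5$ is easily lowered to $1$. The question is whether, and when, one can go further.

Another approach maintains a sample of the live data. Gibbons, Matias, and Poosala [6] used such a sample to maintain histograms. Gemulla, Lehner, and Haas showed how to maintain samples under deletions, for sets [4] and for multisets [5]. Sampling costs $O(\beta/\epsilon^2)$ keys for constant $\delta$, so these methods and (2) together give $O(\min\{\alpha/\epsilon,\beta/\epsilon^2\})$. At $\beta=2$ and $\alpha=1/\epsilon$ this is $O(\epsilon^{-2})$, whereas we show that the answer is $\Theta(\epsilon^{-3/2})$ for large $m$.

For frequent items under bounded deletions, Zhao et al. [15] give a lower bound of $\alpha/\epsilon$ counters for deterministic counter-based algorithms. We know of no published bound for comparison-based rank sketches that accounts for turnover at a fixed peak size.

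Integer keys from a universe of size $U$ permit methods outside our model. There $O(1/\epsilon)$ words suffice without deletions [9]. With arbitrary deletions, Bulánek et al. [2] give an upper bound of $O(\epsilon^{-1}\log^{3/2}U)$ words and a lower bound of roughly $\epsilon^{-1}\log U$ words. Table 1 compares the comparison-based results.

| Method | Free shrinkage ($\beta=\alpha$) | Steady size ($\beta=2$) |
|---|---|---|
| KLL± [16] | $O(\alpha^{1.5}/\epsilon)$ | $O(\alpha^{1.5}/\epsilon)$ |
| Two KLL sketches [13, 16] | $O(\alpha/\epsilon)$ | $O(\alpha/\epsilon)$ |
| Sampling [4, 5] | $O(\alpha/\epsilon^2)$ | $O(1/\epsilon^2)$ |
| **Optimum, randomized** | $\Theta(\alpha/\epsilon)$ | $\Theta(\min\{\sqrt\alpha/\epsilon,\ 1/\epsilon^2\})$ |
| **Optimum, deterministic** | $\Theta(\frac\alpha\epsilon\log(\epsilon m))$ | $\Theta(\frac\alpha\epsilon\log\frac{\epsilon m}\alpha)$ |

**Table 1: Stored keys for one rank query, with $m$ large and constant $\delta$ for randomized sketches.**

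## 3 LOWER BOUND

We construct distributions over streams on which every small deterministic sketch fails with probability greater than $\delta$. By averaging, every small randomized sketch then fails with such probability on some fixed stream.

### 3.1 Basic Structure

All inserted keys are distinct. The stream begins with $m$ *padding* keys, which are larger than all later keys and are never deleted.

A *gap* is a maximal open interval containing no key seen so far, whether live or deleted. The construction maintains a gap called the *cursor*, initially the gap to the left of the padding. To insert a *batch* is to insert new keys into the cursor in increasing order. The cursor then becomes the gap immediately to the right of the batch.

The padding is followed by $T\le R$ *rounds*. Each round inserts at most $P/4$ keys. It then deletes, in insertion order, all of them except a set of *survivors*. There will be at most $m/2$ survivors over all rounds. The query is a point of the final cursor.

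Such a stream has at most $m+RP/4\le\alpha m$ insertions. After the padding, its size stays between $m$ and $3m/2+P/4\le P$. It is therefore $(\alpha,\beta,m)$-bounded, and it even satisfies $D\le(1-1/\alpha)I$ on every prefix. Its final size is at most $3m/2$, so an error greater than $2\Delta$ is a failure.

### 3.2 Hiding a Block

We identify keys by their insertion times. Two executions are *the same* if they have the same auxiliary states and stored keys at every step, and give the same answer.

**Lemma 1.** *Fix a deterministic sketch, a stream with distinct inserted keys, a query, and a time $\tau$. Let $X$ be a block of keys that are consecutive among those seen by time $\tau$. Suppose that*

1. *no key of $X$ is stored at time $\tau$;*
2. *no key of $X$ is ever deleted; and*
3. *the query and all keys first seen after $\tau$ lie in one of the two gaps adjacent to $X$ at time $\tau$.*

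*Move the query and these later keys to the other adjacent gap, preserving their order. Then the execution stays the same.*

*Proof.* The only pairs whose order changes consist of a key of $X$ and a moved key. After time $\tau$, no key of $X$ is stored or presented to the sketch. Hence no such pair is compared, and induction on the updates gives the claim. ∎

Hiding one block makes quantitative the obstacle noted in [7, 14]. The constructions below hide many blocks, each next to the previous one, so that all of them affect a single query.

### 3.3 An Illustrative Example

Suppose a round inserts $10,20,30,40,50,60$, and the sketch retains $20$ and $50$. The round deletes everything except $\{30,40\}$. The next round inserts either $21,\dots,26$ or $41,\dots,46$.

The sketch may retain all four deleted keys, and it may know that exactly two old keys remain. It still cannot tell the two continuations apart, although they change the rank of every later key by two. The same step can now be repeated inside the new batch. The dataset grows slowly while the uncertainty accumulates.

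### 3.4 Error from Flat Rounds

The errors will form a random walk, for which we need a standard estimate.

**Lemma 2.** *Let $Z$ be a sum of $j$ independent uniform signs, and let $1\le r\le j$ be an integer. For every real $z$,*
$$\Pr\left[|Z-z|\ge\sqrt{jr}/3\right]\ge11^{-r}.$$

*Proof.* A sum of $g$ signs has second moment $g$ and fourth moment at most $3g^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt g/2$ with probability at least $3/32>1/11$. Split the signs into $r$ groups, each of size at least $j/(2r)$. With probability at least $11^{-r}$ this event occurs in every group, and then $Z\ge\sqrt{jr/8}\ge\sqrt{jr}/3$. This handles $z\le0$, and symmetry handles $z>0$. ∎

Assume for now that $L\ge4$. Set
$$\ell=\left\lfloor\min\left\{\frac L4,R,\Delta\right\}\right\rfloor,\qquad T=\left\lfloor\min\left\{R,\frac{\ell}{(100\epsilon)^2},\frac{\Delta^2}\ell\right\}\right\rfloor,$$
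$$h=\left\lceil\frac{25\Delta}{\sqrt{T\ell}}\right\rceil,\qquad B=\left\lfloor\frac P{4h}\right\rfloor.$$
Then $1\le\ell\le T\le R$. Since $\sqrt{T\ell}\le\Delta$, we have $h\le26\Delta/\sqrt{T\ell}$. Consequently $Th\le26\Delta\sqrt{T/\ell}\le0.26m$, which also gives $B\ge1$.

**Construction.** Round $t$ inserts one batch of $Bh$ keys, regarded as $B$ consecutive blocks of size $h$. A uniformly random block survives. An independent uniform sign $\xi_t$ moves the cursor to the gap immediately to the left ($-1$) or right ($+1$) of that block. There are $Th\le m/2$ survivors, and
$$\operatorname{rank}(q)=\frac h2\Big(T+\sum_{t=1}^T\xi_t\Big).$$

**Hidden rounds.** Fix a deterministic sketch with space at most $B/2$. Call a round *hidden* if no key of its surviving block is stored when its insertions end. Given the earlier rounds, this has probability at least $1/2$. The number of hidden rounds therefore dominates a binomial variable with parameters $T$ and $1/2$. So the set $H$ of hidden rounds satisfies $|H|\ge T/2$ with probability at least $1/2$.

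By Lemma 1, reversing $\xi_t$ for $t\in H$ preserves the execution, and hence preserves $H$ and the answer. Condition on the block choices, on $H$, and on the signs outside $H$. The signs in $H$ are then independent and uniform, while the answer is fixed.

When $|H|\ge T/2$, apply Lemma 2 with $j=|H|$ and $r=\lceil\ell/2\rceil\le j$. Overall, the error is at least $h\sqrt{T\ell}/12>2\Delta$ with probability at least
$$\tfrac12\cdot11^{-r}\ge22^{-\ell}>e^{-4\ell}\ge\delta.$$
It follows that
$$S>\frac B2\ge\frac P{16h}\ge\frac{K\sqrt{T\ell}}{416}=\Omega\left(K\min\left\{\sqrt{R\ell},\ \ell/\epsilon,\ \Delta\right\}\right).$$

If $L<4$, take the median answer of a constant number of independent copies of the sketch. This lowers the failure probability from $1/3$ to $e^{-4}$, so the bound for $L=4$ applies up to a constant. In both cases $\ell=\Theta(\min\{\Lambda,R\})$, and we have proved the following.

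**Proposition 1.** *If $\Lambda\le R$, then $S=\Omega(\Phi)$. If $\Lambda\ge R$, then $S=\Omega(KR)$.*

### 3.5 Error from Recursive Rounds

When $\delta$ is smaller, the construction can afford to guess where the sketch has discarded keys. We use a binary recursion modeled on that of Cormode and Veselý [3], and arrange that each guess is right with constant probability.

Assume $\Lambda\ge8R$, and set
$$T=\lfloor R\rfloor,\quad d=\left\lfloor\log\frac\Lambda{4R}\right\rfloor,\quad h_0=\left\lceil\frac{9\Delta}{T2^d}\right\rceil,\quad h=2^dh_0,\quad B=\left\lfloor\frac P{8h}\right\rfloor.$$
Then $d\ge1$ and $T2^d\le\Delta/4$, so $9\Delta\le Th\le10\Delta\le m/2$. Also $B\ge\lfloor KT/80\rfloor$, so $B\ge2$ and $B=\Omega(KR)$.

**Construction.** Each round calls Algorithm 1 at the root of a complete binary tree of height $d$. The *keys of a node* are those inserted during its call.

**Algorithm 1: Build(v)**
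```
1  if v is a leaf then
2      insert a batch of 2·B·h0 keys; return
3  Build(left child of v)
4  Build(right child of v)
5  split the keys of v, in sorted order, into 2B equal blocks
6  draw a uniform block X(v), a uniform sign, and a fair coin
7  if the coin is heads then
8      mark v
9      move the cursor to the gap adjacent to X(v)
           on the side given by the sign
```

A marked node with no marked proper ancestor is a *top* node. The survivors of the round are the blocks $X(v)$ of its top nodes.

A round inserts $2Bh\le P/4$ keys. The size of $X(v)$ is $h_0$ times the number of leaves below $v$. Top nodes have disjoint subtrees, so a round has at most $h$ survivors. The requirements of Section 3.1 are met.

By induction, all insertions and cursor moves of a call stay inside the gap that was the cursor when the call began. In particular, when a call ends, its keys are consecutive among all keys seen so far.

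**Sparse nodes.** Fix a deterministic sketch with space at most $dB/8$. Call an internal node $v$ *sparse* if at most $B/4$ keys of its left child are stored when $v$ reaches line 5.

At least half of the leaves of every round have a sparse ancestor. Indeed, at least half of the leaves are reached from the root by at least $d/2$ right turns. Suppose such a leaf has no sparse ancestor. At each right turn on its path, more than $B/4$ keys of the left child are still stored when that ancestor reaches line 5. No key is presented twice during the insertions of a round, so these keys were also stored when the batch of the leaf began. The left children involved have disjoint sets of keys. The sketch therefore held more than $dB/8$ keys at once, a contradiction.

Call a block of $v$ *clean* if it contains no stored key at line 5. The keys of the right child are consecutive and form half of the keys of $v$, so they meet at most $B+1$ blocks. A sparse node thus has at least $B-1-B/4\ge B/4$ clean blocks among its $2B$ blocks.

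**Lucky outcomes.** Call an outcome of all the draws *lucky* if exactly the sparse nodes are marked and $X(v)$ is clean for every marked $v$. Given the earlier draws, a node meets its requirement with probability at least $1/16$. There are $M=T(2^d-1)\le L/4$ internal nodes in all, so an outcome is lucky with probability at least $16^{-M}$. In a lucky outcome, the top nodes cover at least half of the leaves of each round. There are then at least $Th/2\ge4.5\Delta$ survivors.

Consider a top node $v$ in a lucky outcome, and let $\tau$ be the time at which its call ends. Its proper ancestors are unmarked. Every later cursor move is therefore made within a call that begins after $\tau$, so all later insertions and the query lie in the gap selected by $v$.

Reversing the sign of $v$ moves these keys to the other side of $X(v)$ and preserves their mutual order. It leaves the chosen block of every marked node unchanged, and hence leaves the deletions unchanged. By Lemma 1, the execution stays the same. The chosen blocks of the top nodes are still clean, so we may reverse their signs one after another.

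Setting all top signs to $-1$ gives the query rank $0$. Setting them all to $+1$ gives it rank at least $4.5\Delta$. The answer is the same, so the sketch fails on one of these two outcomes.

We have assigned to each lucky outcome a failing outcome that differs from it only in signs. This assignment is at most $2^M$-to-one, and all outcomes are equally likely. The failure probability is therefore at least
$$32^{-M}>e^{-4M}\ge\delta.$$
Hence $S>dB/8$. Since $\log(2\Lambda/R)\le d+4\le5d$, we obtain the following.

**Proposition 2.** *If $\Lambda\ge8R$, then $S=\Omega(KR\log(2\Lambda/R))$.*

### 3.6 Space Bound

Proposition 1 covers $\Lambda<8R$, and Proposition 2 covers the rest.

**Theorem 1.** *Let $2\le\beta\le\alpha$, $1/m\le\epsilon\le1/100$, and $0\le\delta\le1/3$. A comparison-based sketch that answers one rank query on $(\alpha,\beta,m)$-bounded streams within $\epsilon n$, with probability at least $1-\delta$, must store $\Omega(\Phi)$ keys. This holds even for distinct inserted keys and unlimited auxiliary state.*

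For $\beta\ge4$ and $\epsilon\le1/200$, the same bound holds for a sketch that only returns an approximate median, meaning a stored key whose rank is within $\epsilon n$ of $n/2$. To see this, take the streams above for $(\alpha-2,\beta-2,m)$ and accuracy $2\epsilon$. This changes $\Phi$ by a constant factor.

Given $q$, simulate $2m$ further insertions in increasing order inside the final cursor. They compare with the old keys exactly as $q$ does. The extended stream is $(\alpha,\beta,m)$-bounded and has size $n'\in[3m,3.5m]$. Since $\operatorname{rank}(q)\le m/2$, an approximate median must be one of the new keys. If it is the $i$-th, then $n'/2-i$ estimates $\operatorname{rank}(q)$ within $3.5\epsilon m$. This is within the tolerance $2\cdot2\epsilon m$ used in the proofs above.

## 4 UPPER BOUNDS

### 4.1 Samplers and Compactors

Regard each insertion as creating a *copy* of its key, and each deletion as removing the newest live copy of that key. The lifetime of a copy then depends only on the stream.

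A sketch can *track* a copy from its insertion onward with one counter, as in [5]. The counter records the number of newer live copies of the same key. A deletion of that key decrements a positive counter, and otherwise removes the tracked copy.

The following is a form of random pairing [4]. Imagine $P$ slots, and put each new copy in a uniformly random free slot. Track only the copies in the first $s=\min\{P,\lceil3K(L+1)/\epsilon\rceil\}$ slots. This requires just those slots and the current size. If $s=P$, ranks are exact.

Otherwise, by symmetry, the live copies occupy uniformly random distinct slots. The number $Z$ of tracked copies that are at most $q$ is hypergeometric with mean $\operatorname{rank}(q)s/P\le ns/P$. Chernoff bounds apply to sampling without replacement [10], so $ZP/s$ errs by more than $\epsilon n$ with probability at most $2\exp(-\epsilon^2ns/(3P))\le\delta$. Thus
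$$S=O(\min\{P,\ KL/\epsilon\}).\tag{3}$$

We also need the lower levels of KLL [13], which use the random compaction of Agarwal et al. [1]. We include the calculation in the form that we need.

**Lemma 3.** *Let $k\ge1$ be an integer and $v\le P$ a power of two. There is a comparison-based filter with space $O(k)$ that reads at most $P$ keys and emits at most $2P/v$ keys of weight $v$. Let $f(q)$ be the rank of $q$ in the input, and let $\hat f(q)$ be its weighted rank among the emitted and retained keys. For every fixed $q$ and real $\theta$,*
$$\mathbb E\,e^{\theta(\hat f(q)-f(q))}\le e^{3\theta^2Pv/k}.$$
*If $v=1$, the filter is deterministic and exact.*

*Proof.* Let $J=\min\{\log v,\lceil\log k\rceil\}$ and $v_0=v/2^J$. From each group of $v_0$ consecutive positions, choose one uniformly in advance, and give the key at that position, if there is one, weight $v_0$. The total weight is at most $2P$. This step is exact if $v_0=1$. Otherwise $v_0\le v/k$, and the error is a sum of at most $2P/v_0$ independent centered terms bounded by $v_0$. Their squared bounds sum to at most $2Pv/k$.

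Pass the chosen keys through compactors $i=J,\dots,1$. Compactor $i$ holds keys of weight $v/2^i$ and has capacity $k_i=2\lceil k(2/3)^i\rceil$. When full, it sorts its keys, forwards a random one of the two alternating halves with doubled weight, and empties itself. The space is $O(k+J)=O(k)$.

A compaction changes the rank by a conditionally centered term bounded by $v/2^i$. Compactor $i$ compacts at most $2P2^i/(vk_i)$ times. These squared bounds sum to at most $(Pv/k)\sum_{i\ge1}(3/4)^i=3Pv/k$. Applying Hoeffding's lemma to the terms successively gives the bound $\exp(5\theta^2Pv/(2k))$. ∎

Both sketches below divide the stream into *epochs* of $P$ updates, with the query closing the last epoch. There are $T\le\lceil2R\rceil\le3R$ epochs. Write $F_t(q)$ for the rank of $q$ after epoch $t$. Write $I_t(q)$ and $D_t(q)$ for its ranks among the insertions and deletions of that epoch. Then $F_0=0$ and $F_t=F_{t-1}+I_t-D_t$.

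### 4.2 The Anchored Sketch

Summarizing every epoch independently gives errors that add like a random walk, but there is no room to keep all the summaries. We instead transfer their rank estimates to a sample of live keys, the *anchors*. A second sample, the *witnesses*, corrects the bias of each transfer.

Assume $L\le R$. If $\Delta<100\sqrt{RL}$, storing the whole dataset takes $P=O(K\sqrt{RL})$ keys. Otherwise, let $w$ be the largest power of two with $w\le\Delta/(100\sqrt{RL})$, and let $k=\lceil P/w\rceil=O(K\sqrt{RL})$.

Each copy is an anchor with probability $1/w$, and independently a witness with probability $1/w$. Both kinds are tracked. In epoch $t$, two fresh filters from Lemma 3 with $v=w$ produce estimates $\hat I_t$ and $\hat D_t$. We store all keys that they emit. Starting from $\hat F_0=0$, we close each epoch with Algorithm 2.

**Algorithm 2: Closing epoch t**
```
1  for each key a of a live anchor do
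2      label(a) = Fhat[t-1](a) + Ihat[t](a) - Dhat[t](a)
3  save a snapshot of the labeled anchors and the live witnesses
4  discard the previous snapshot and both filters
```

The snapshot defines $\hat F_t$. Let $p_t(q)$ be its largest anchor key that is at most $q$. If there is none, let $p_t(q)=-\infty$, with label $0$. Then
$$\hat F_t(q)=\operatorname{label}(p_t(q))+w\cdot\#\{\text{witnesses of the snapshot in }(p_t(q),q]\}.$$
The answer to the query is $\hat F_T(q)$.

**Decomposing the error.** Put $a_{T+1}=q$ and $a_t=p_t(a_{t+1})$, so that $a_1\le\dots\le a_{T+1}$. Let $Y_t$ be the set of copies that are live after epoch $t$ and have keys in $(a_t,a_{t+1}]$. These intervals are disjoint, so the sets $Y_t$ are disjoint. This is what permits one witness sample to serve every epoch.

Let $Y=\bigcup_tY_t$ and $\eta_t=(\hat I_t-I_t)-(\hat D_t-D_t)$. All rank functions vanish at $-\infty$. The definitions give
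$$(\hat F_t-F_t)(a_{t+1})=(\hat F_{t-1}-F_{t-1})(a_t)+\eta_t(a_t)+\sum_{c\in Y_t}\big(w\mathbf 1[c\text{ is a witness}]-1\big).$$
Summing over $t$,
$$\hat F_T(q)-F_T(q)=\sum_{t=1}^T\eta_t(a_t)+\sum_{c\in Y}\big(w\mathbf 1[c\text{ is a witness}]-1\big).\tag{4}$$
For a fixed stream and query, the points $a_t$ and the set $Y$ depend only on the anchor coins.

**The size of $Y$.** Reveal the anchor coins as follows. For $t=T,\dots,1$, scan the copies that are live after epoch $t$ and have key at most $a_{t+1}$, in nonincreasing order of key. Reveal each coin that is not yet known, and stop the scan at the first anchor. This determines $a_t$ and reveals the coin of every copy in $Y_t$.

The newly revealed coins form a sequence of independent trials with success probability $1/w$, and at most $T$ successes are revealed. Let $y=\lceil24R\rceil w\le25Rw$. If $|Y|\ge y$, then the first $y$ trials contain at most $3R$ successes, which is less than half their expectation. By the Chernoff bound,
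$$\Pr[|Y|\ge y]\le e^{-3R}\le e^{-L-2}.$$

**The two sums.** Condition on anchor coins for which $|Y|<y$. The first sum in (4) involves at most $6R$ independent filters, evaluated at fixed points. Since $Pw/k\le w^2$, its moment generating function is at most $\exp(18R\theta^2w^2)$. Its absolute value exceeds $\Delta/2$ with probability at most
$$2\exp\left(-\frac{\Delta^2}{288Rw^2}\right)\le2e^{-29L}.$$

The second sum has independent centered terms bounded by $w$, and variance at most $25Rw^2$. We have $Rw^2\le\Delta^2/(10^4L)$ and, since $L\le R$, also $w\le\Delta/(100L)$. By Bernstein's inequality, its absolute value exceeds $\Delta/2$ with probability at most
$$2\exp\left(-\frac{\Delta^2/8}{25Rw^2+w\Delta/6}\right)\le2e^{-29L}.$$

**Worst-case space.** At most $2P$ copies are live at some time during a given epoch. Their expected number of anchors plus witnesses is at most $4k$. Let the sketch give up if it would have to track more than $8k$. Since $k\ge100\sqrt{RL}\ge50(L+\sqrt R)$, Chernoff and union bounds show that this has probability at most $3Re^{-4k/3}\le e^{-29L}$.

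The tracked copies, the snapshots, and the filters therefore occupy $O(k)$ keys. The total failure probability is at most $e^{-L-2}+5e^{-29L}\le\delta$.

**Proposition 3.** *If $L\le R$, then $S=O(K\sqrt{RL})$.*

### 4.3 Small Failure Probabilities

Now assume $\Lambda\ge R$. Here we let errors add linearly over the epochs, and compress after each epoch by using the monotonicity of $F_t$.

Let $u=\Delta/(100R)$. If $u<1$, storing the dataset takes $O(KR)$ keys. Otherwise put $k=\lceil P/u\rceil$ and $\gamma=L/R+\ln(KR)$. Let $v$ be the largest power of two that is at most $\max\{1,u/\gamma\}$.

In each epoch, send the insertions and the deletions through two fresh filters with parameters $k$ and $v$. Feed the output of each filter to a GK summary of accuracy $u/(2P)$. Each summary adds weighted error at most $u$ and stores
$$O\big((P/u)\log(2+u/v)\big)=O\big(KR\log(2\min\{u,\gamma\})\big)$$
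keys.

Start from $\hat F_0=0$. At the end of epoch $t$, let $G_t$ be $\hat F_{t-1}$ plus the estimated insertion rank minus the estimated deletion rank. This is a step function with breakpoints at stored keys. Define $\hat F_t(q)$ by taking $\sup_{x\le q}G_t(x)$, clipping it to $[0,P]$, and rounding down to a multiple of $u$. The result is nondecreasing and takes at most $k+1$ values, so $O(k)=O(KR)$ keys represent it.

Because $F_t$ is nondecreasing with values in $[0,P]$, neither the running supremum nor the clipping increases the uniform distance to $F_t$. Each epoch adds at most $3u$ through its two summaries and the rounding. Therefore
$$\|\hat F_T-F_T\|_\infty\le9Ru+\sum_iZ_i,$$
where the $Z_i$ are the uniform errors of at most $6R$ independent filters. If $v=1$, then every $Z_i$ is zero, and the sketch is deterministic with error at most $\Delta$. This includes the case $\delta=0$.

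Otherwise $v\le u/\gamma$, so $Pv/k\le u^2/\gamma$. Consider one filter. Its functions $f$ and $\hat f$ are nondecreasing, and are constant on the pieces into which its input keys divide the order. In each nonempty interval $\{x:ju\le f(x)<(j+1)u\}$, choose a test point in the first piece and one in the last piece. There are at most $2(k+1)$ test points, and they depend only on the stream.

By monotonicity, $Z_i$ is at most $u$ plus the largest absolute error at a test point. Apply Lemma 3 with $\theta=\pm\gamma/u$, and use $4(k+1)\le(KR)^3\le e^{3\gamma}$. This gives
$$\mathbb E\,e^{\gamma Z_i/u}\le e^\gamma\cdot4(k+1)e^{3\gamma}\le e^{7\gamma}.$$
Markov's inequality now gives $\Pr[\sum_iZ_i>43Ru]\le e^{42R\gamma-43R\gamma}\le\delta$. Outside this event, the error is at most $52Ru\le\Delta$.

**Proposition 4.** *If $\Lambda\ge R$, then*
$$S=O\big(KR\log(2\min\{\Delta/R,\ L/R+\ln(KR)\})\big).$$
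*For $\delta=0$, the sketch is deterministic.*

### 4.4 Space Bound

Suppose $\Lambda\le R$. If $\Lambda=\Delta$, then $\Phi=P$, which is attained by storing the dataset. If $\Lambda=L$, then (3) and Proposition 3 give $S=O(\Phi)$.

Suppose instead that $\Lambda\ge R$. If $L\ge\Delta$, Proposition 4 gives $S=O(\Phi)$. Otherwise, write $\lambda=L/R\ge1$, so that $\Phi=KR\log(2\lambda)$. Equation (2) and Proposition 4 give
$$S=O\big(KR\log(2\min\{\lambda R,\ \lambda+\ln(KR)\})\big).$$
This is $O(\Phi)$ when $\lambda\ge\min\{R,\ln(KR)\}$. In general it exceeds $\Phi$ by a factor $O(\min\{\log(2R),\log\log(KR)\})$. Recalling that $KR=\alpha/\epsilon$, we combine these bounds with Theorem 1.

**Theorem 2.** *Under the assumptions of Theorem 1, with the parameters known to the sketch, $S=\Theta(\Phi)$ unless*
$$R<L<\min\{\Delta,\ R^2,\ R\ln(\alpha/\epsilon)\}.\tag{5}$$
*In the range (5), $S=\Omega(\Phi)$ and $S=O(\Phi\cdot\min\{\log(2R),\ \log\log(\alpha/\epsilon)\})$.*

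The four statements of the introduction follow by substitution in (1). Condition (5) fails if $\beta=\alpha$, if $\delta=0$, or if $L\le R$. For constant $\delta$, it can hold only when $R=O(1)$, and then the remaining factor is a constant.

## 5 CONCLUSIONS

For comparison-based rank sketches in the bounded deletion model, the factor $\alpha^{1.5}$ of KLL± can be lowered to $\alpha$ and no further. A bound on the peak size changes the answer. With constant failure probability, shrinkage costs a linear factor, while turnover costs only its square root, until sampling or storing the dataset is cheaper. The lower bound hides one block per round on a random side of the query. The anchored sketch shows that the resulting random walk accounts for the whole cost.

We have not determined $S$ up to a constant in the range (5), where a factor of at most $O(\log\log(\alpha/\epsilon))$ remains. The anchored sketch is analyzed for one rank query with known parameters, and we do not claim that it is mergeable, as KLL± is.

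## REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. 2012. Mergeable summaries. In *PODS*.

[2] J. Bulánek, R. Kumar, R. Meka, J. Nelson, and T. Sarlós. 2026. A matrix factorization approach in turnstile streaming. arXiv:2607.28819.

[3] G. Cormode and P. Veselý. 2020. A tight lower bound for comparison-based quantile summaries. In *PODS*. arXiv:1905.03838.

[4] R. Gemulla, W. Lehner, and P. J. Haas. 2006. A dip in the reservoir: Maintaining sample synopses of evolving datasets. In *VLDB*.

[5] R. Gemulla, W. Lehner, and P. J. Haas. 2007. Maintaining Bernoulli samples over evolving multisets. In *PODS*.

[6] P. B. Gibbons, Y. Matias, and V. Poosala. 1997. Fast incremental maintenance of approximate histograms. In *VLDB*.

[7] A. C. Gilbert, Y. Kotidis, S. Muthukrishnan, and M. J. Strauss. 2002. How to summarize the universe: Dynamic maintenance of quantiles. In *VLDB*.

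[8] M. Greenwald and S. Khanna. 2001. Space-efficient online computation of quantile summaries. In *SIGMOD*.

[9] M. Gupta, M. Singhal, and H. Wu. 2024. Optimal quantile estimation: Beyond the comparison model. arXiv:2404.03847.

[10] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

[11] R. Y. S. Hung and H.-F. Ting. 2010. An $\Omega(\frac1\epsilon\log\frac1\epsilon)$ space lower bound for finding $\epsilon$-approximate quantiles in a data stream. In *FAW*.

[12] R. Jayaram and D. P. Woodruff. 2018. Data streams with bounded deletions. In *PODS*.

[13] Z. Karnin, K. Lang, and E. Liberty. 2016. Optimal quantile approximation in streams. In *FOCS*. arXiv:1603.05346.

[14] L. Wang, G. Luo, K. Yi, and G. Cormode. 2013. Quantiles over data streams: An experimental study. In *SIGMOD*.

[15] F. Zhao, D. Agrawal, A. El Abbadi, and A. Metwally. 2021. SpaceSaving±: An optimal algorithm for frequency estimation and frequent items in the bounded deletion model. arXiv:2112.03462.

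[16] F. Zhao, S. Maiyya, R. Wiener, D. Agrawal, and A. El Abbadi. 2021. KLL± approximate quantile sketches over dynamic datasets. *PVLDB* 14(7), 1215–1227.
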